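# Private Robust Moment Estimation without Stable Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that estimates the mean, the covariance and all moments of order $t\le T<2k$ of a certifiably subgaussian distribution on $\mathbb R^d$ in the presence of an $\eta$ fraction of adversarial outliers. It needs no bound on the mean or the condition number. Its error is $O(\eta^{1-t/2k})$ in affine-invariant norms, as in the non-private case, and its sample complexity is
$$\widetilde O\Big(d^k+\frac{d}{\eta^{2-1/k}}+\frac{d^{(T+1)/2}\sqrt{\log(1/\delta)}}{\varepsilon\,\eta^{1-T/2k}}+\frac{\log(1/\delta)}{\varepsilon}\Big).$$
The algorithm of Kothari, Manurangsi and Velingker uses $\widetilde O(d^{4k}\ell^{4k+4}/\eta^2)$ samples, where $\ell=\log(1/\delta)/\varepsilon$, and its error bound is larger by a factor $\ell^{t/2}$. We show that the exponent $(T+1)/2$ is optimal at high accuracy, and that the exponent $k$ is optimal for low-degree tests even without privacy.

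Our main tool is a mechanism that removes outliers by a convex program and needs only about as much noise as the plain Gaussian mechanism, however sensitive the solution of that program is.

## 1 Introduction

We study how many samples an efficient algorithm needs to estimate the mean, covariance and higher moments of a distribution on $\mathbb R^d$ when it must both tolerate adversarial outliers and be differentially private. We ask for affine-invariant error bounds and assume no bound on the location or conditioning of the distribution.

Without privacy, Kothari, Steinhardt and Steurer [KSS18] showed that a sum-of-squares (SoS) certificate for the $2k$-th moments yields error $O(\eta^{1-t/2k})$ for the $t$-th moment at outlier rate $\eta$. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] later proved that every subgaussian distribution has such certificates.

Without outliers, and for subgaussian data that are already centered and whitened, the Gaussian mechanism releases the $t$-th moment with error $\alpha$ in injective norm. Its privacy cost is about $d^{(t+1)/2}/(\varepsilon\alpha)$ samples.

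Kothari, Manurangsi and Velingker [KMV22] were the first to meet both requirements in polynomial time. Their sample bound grows like $d^{4k}$, and their error bound grows with $\log(1/\delta)/\varepsilon$ however many samples are available. Their result for Gaussians has since been made nearly optimal [AKTVZ23, HKMN23]. We know of no comparable improvement of their general moment estimation theorem.

**This work.** We show that, up to logarithms, the costs of robustness and privacy simply add. Our algorithm attains the non-private error. It uses the samples that efficient robust estimation appears to need anyway, plus those that the Gaussian mechanism would need on clean, whitened data.

**Does privacy need stable weights?** The method of [KMV22] computes weights on the data, proves that they change little when one point changes, and then adds noise. That stability bound is the main source of their sample complexity. We avoid it by letting the weights depend on the noisy output. Privacy then needs only that a feasible weight vector stays feasible when one of its coordinates is set to zero.

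### 1.1 Our Results

**Definition 1.1 (Strong contamination).** A dataset $Y$ of $n$ points is an *$\eta$-corruption* of $X$ if it is obtained by replacing at most $\eta n$ points of $X$ arbitrarily. Two datasets are *adjacent* if they differ in at most one point.

For polynomials $f,g$, write $f\preceq g$ if $g-f$ is a sum of squares.

**Definition 1.2 (Certifiable subgaussianity).** A distribution with mean $\mu$ and covariance $\Sigma$ is *$2k$-certifiably $C$-subgaussian* if $\mathbb E\langle x-\mu,u\rangle^{2k}\preceq (Ck)^k(u^\top\Sigma u)^k$ as polynomials in $u$. It is *certifiably $C$-subgaussian* if this holds for every $k$.

**Theorem 1.3.** Fix $C\ge1$ and integers $k\ge2$ and $2\le T<2k$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let $\eta>0$ satisfy $Ck\,\eta^{1-1/k}\le1/1760$. Put
$$\beta_t=22\,(16Ck)^{t/2}\,\eta^{1-t/2k}.$$
In each of the cases (a) and (b) below, there is an algorithm that takes $n\ge n_0$ points of $\mathbb Q^d$ with entries of bit complexity at most $B$, runs in time $\mathrm{poly}(n,B,(d+1)^k)$, and has the following guarantees.

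1. **Privacy.** It is $(\varepsilon,\delta)$-differentially private.
2. **Utility.** Let the input be an $\eta$-corruption of an i.i.d. sample from a distribution $\mathcal D$ with mean $\mu$, covariance $\Sigma\succ0$ and moment tensors $M^{(t)}=\mathbb E\,x^{\otimes t}$. With probability at least $9/10$, it outputs estimates such that, for all $u\in\mathbb R^d$ and $1\le t\le T$,
$$|\langle\hat\mu-\mu,u\rangle|\le2\beta_1\sqrt{u^\top\Sigma u},\qquad(1-2\beta_2)\Sigma\preceq\hat\Sigma\preceq(1+2\beta_2)\Sigma,$$
$$|\langle\hat M^{(t)}-M^{(t)},u^{\otimes t}\rangle|\le\beta_t\,\big(\mathbb E\langle x,u\rangle^2\big)^{t/2}.$$

**(a)** If $\mathcal D$ is certifiably $C$-subgaussian, then
$$n_0=\widetilde O\Big(d^k+\frac{d}{\eta^{2-1/k}}+\frac{d^{(T+1)/2}\sqrt{\log(1/\delta)}}{\varepsilon\,\eta^{1-T/2k}}+\frac{\log(1/\delta)}{\varepsilon}\Big).$$

**(b)** If $\mathcal D$ is only $2k$-certifiably $C$-subgaussian, then
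$$n_0=\widetilde O\Big(\frac{d^k}{\eta}+\frac{d}{\eta^{2-1/k}}+\frac{d^{(T+1)/2}\sqrt{\log(1/\delta)}}{\varepsilon\,\eta}+\frac{\log(1/\delta)}{\varepsilon}\Big).$$

Here $\widetilde O$ hides factors that depend only on $C$ and $k$, and factors polylogarithmic in $d$, $1/\eta$, $1/\varepsilon$ and $\log(1/\delta)$. The bound $B$ is public and does not affect the sample size. For even $t$, Jensen's inequality turns the last guarantee into the multiplicative one used in [KMV22].

**Discussion.** Case (a) is the setting of the main theorem of [KMV22]. The table compares the results for fixed $C$ and $k$, with $\ell=\log(1/\delta)/\varepsilon$. We quote their error in the form derived in their proof.

| | [KMV22] | Theorem 1.3(a) |
|---|---|---|
| Error at order $t$ | $\ell^{t/2}\eta^{1-t/2k}$ | $\eta^{1-t/2k}$ |
| Samples at constant $\eta$ | $d^{4k}\ell^{4k+4}$ | $d^k+d^{(T+1)/2}\sqrt{\log(1/\delta)}/\varepsilon+\ell$ |
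| Orders estimated | $1$ and even proper divisors of $2k$ | all $t\le T$, for any $T<2k$ |
| Time | $(Bn)^{O(k)}$ | $\mathrm{poly}(n,B,(d+1)^k)$ |

Taking $T=k$ covers every order in [KMV22]. At constant $\eta$, we then need only $\widetilde O(d^k)$ samples whenever $\varepsilon\ge d^{-(k-1)/2}\sqrt{\log(1/\delta)}$.

By [DHPT24, Theorem 1.10], case (a) includes every distribution that is $O(1)$-subgaussian after whitening. Case (b) allows heavy tails, and in that case the rate $\eta^{1-t/2k}$ is information-theoretically optimal [KSS18].

**Lower bounds.** The term $d/\eta^{2-1/k}$ is the classical cost of estimating a Gaussian mean to error $\beta_1$. The term $\log(1/\delta)/\varepsilon$ is needed when the mean is unbounded [KV18]. Section 5 treats the other two terms.

- For $T=2$, the privacy term is optimal in both cases, up to logarithms and the factor $\sqrt{\log(1/\delta)}$. This follows from a lower bound of Narayanan [Nar23].
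- For every $T$, the privacy term of (a) is optimal in the same sense once $\beta_T\le c\,d^{-(T-1)/2}$ (Theorem 5.2).
- Even without privacy, low-degree tests need about $d^k/\eta$ samples in case (b), and about $d^k$ in case (a) at a small constant $\eta$ (Theorem 5.4).

We do not claim that the privacy term is optimal for $T\ge3$ at constant accuracy.

### 1.2 Related Work

The closest work is [KMV22]. Subsample-and-aggregate [AL22] gives another way to privatize a robust estimator. It runs the estimator on at least about $\ell$ disjoint batches, so the non-private and private costs multiply.

The reductions of [HKMN23, AUZ23], related to inverse sensitivity [AD20], have an additive privacy cost proportional to the number of parameters. Here that number is about $d^T$, and already $d^2$ for the covariance. The reduction of [HKMN23] is efficient for Gaussians, building on [HKM22]. Chen, Sridharan and Steurer [CSS26] reduce the dimension cost for sparse and low-rank targets by sketching. Releasing empirical covariances of bounded data under pure privacy is studied in [DNM26], which also proves lower bounds for higher moments. The stable estimators of [BHS23, KDH23] are affine-invariant, but do not tolerate a constant fraction of outliers.

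We use several known ideas.

- Our main mechanism is an exponential mechanism [MT07], although its score has unbounded sensitivity. Its analysis uses the fact that the gradient of a smooth log-density is subgaussian [Neg22, AC23].
- Passing from moment bounds to accuracy is the resilience argument of [SCV18, KSS18].
- Our preconditioner uses propose-test-release [DL09], exponential discounting as in smooth sensitivity [NRS07], and sampling from a norm ball [HT10].
- Releasing samples whose shape is a stable covariance estimate appears in [AKTVZ23, BHS23]. Iterative refinement of a preconditioner is from [KLSU19].

The new ingredients are the mechanism of Lemma 4.4 and the convex program of Section 4.2.

## 2 Technical Overview

### 2.1 Letting the Weights Depend on the Output

Suppose first that the inliers have second moment at most $I$. Let $W(Y)$ be the set of weights $w\in[0,1]^n$ under which the $2k$-th moments of $Y$ are certifiably bounded. This set is convex and contains the indicator of the inliers. Every member that deletes mass $O(\eta n)$ gives accurate moments. The difficulty is to choose a member privately.

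We instead sample the output $\theta$ with density proportional to
$$\max_{w\in W(Y)}\ \exp\Big(-\lambda\|\mathbf 1-w\|_1-\frac1{2\sigma^2}\Big\|\theta-\frac1n\sum_iw_iy_i^{\otimes t}\Big\|^2\Big).$$
Then $\theta=\frac1n\sum_iw_iy_i^{\otimes t}+\xi$, where $w$ is the maximizer at $\theta$. We show that the residual $\xi$ is $\sigma$-subgaussian whatever the shape of $W(Y)$. So its injective norm is $O(\sigma\sqrt d)$, and it has small inner product with every $y_i^{\otimes t}$.

The second property gives privacy, because setting $w_i$ to zero barely changes the exponent. It also gives robustness. The derivative of the quadratic term in each $w_i$ is at most $\lambda/2$ in absolute value, so $w$ deletes at most three times the minimum mass.

### 2.2 Removing the Condition Number

It remains to whiten the data privately. Reaching condition number $\mathrm{poly}(d)$ is enough, since $O(\log d)$ calls to the mechanism above then reduce it to $2$.

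We write a semidefinite program whose unknown is a convex form $F$ of degree $2k$, standing for a multiple of $(v^\top\Sigma v)^k$. Changing one data point relaxes a parameter of the program by one and leaves the *same* $F$ feasible. On inputs that pass a private test, this yields a norm $h_Y$ that changes by a factor $1+O(1/n)$ between adjacent inputs. A suitably rescaled random point of its unit ball is $O(d/n)$-private, and about $d$ such points form a preconditioner. By advanced composition this costs about $d^{3/2}/\varepsilon$ samples.

## 3 Preliminaries

Norms without subscripts are Euclidean for vectors and tensors, and spectral for matrices. We analyze the algorithm with exact optimization and sampling. Appendix A.2 treats finite precision.

### 3.1 Sums of Squares

A *form* is a homogeneous real polynomial. The relation $\preceq$ is preserved by sums, expectations, linear substitutions and multiplication by a sum of squares. Hence $0\preceq f\preceq g$ implies $f^j\preceq g^j$. Nonnegative quadratic forms and nonnegative binary forms are sums of squares. In particular,
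$$(a+b)^{2j}\preceq2^{2j-1}(a^{2j}+b^{2j}).\tag{1}$$

**Fact 3.1.** Let $r$ be a univariate polynomial of degree at most $k$ that is nonnegative on $[0,\infty)$, and let $a,b\succeq0$ be quadratic forms. Then $b^k\,r(a/b)\succeq0$.

*Proof.* Up to a nonnegative constant, $r$ is a product of factors $x+c$ with $c\ge0$ and factors $(x-c)^2+e^2$. Homogenize each factor. ∎

A form $F$ is *SoS-convex* if $u^\top\nabla^2F(v)u$ is a sum of squares in $(u,v)$. This is a semidefinite constraint on $F$, and it implies convexity. For $S\succeq0$, the form $(v^\top Sv)^k$ is SoS-convex, since its Hessian form is
$$2k(v^\top Sv)^{k-1}u^\top Su+4k(k-1)(v^\top Sv)^{k-2}(u^\top Sv)^2.$$

### 3.2 Tensors and Moments

**Fact 3.2.** There is a set $\mathcal E$ of at most $(9k)^p$ unit vectors in $\mathbb R^p$ such that every form $f$ of degree $t<2k$ satisfies $\max_{\|v\|=1}|f(v)|\le2\max_{v\in\mathcal E}|f(v)|$.

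*Proof.* Take a $1/(4k)$-net. By Banach's theorem, the symmetric multilinear map associated with $f$ has norm $\max_{\|v\|=1}|f(v)|$. So $f$ is Lipschitz on the sphere with constant $t$ times this maximum. ∎

**Fact 3.3 (Hölder).** If $c_i\ge0$, $\sum_ic_i\le\rho n$ and $\sum_ic_iz_i^{2k}\le nL^k$, then $\frac1n\sum_ic_i|z_i|^t\le L^{t/2}\rho^{1-t/2k}$ for $t<2k$.

### 3.3 Certifiable Subgaussianity

We handle the unknown mean by adding a coordinate. Put
$$p=d+1,\qquad\bar x=(1,x),\qquad S=\mathbb E\,\bar x\bar x^\top\succ0,\qquad A(v)=v^\top Sv.$$

**Lemma 3.4.** If $\mathcal D$ is $2j$-certifiably $C$-subgaussian with $C\ge1$, then $\mathbb E\langle\bar x,v\rangle^{2j}\preceq(4Cj)^jA(v)^j$ and $\mathbb E\|S^{-1/2}\bar x\|^{2j}\le(4Cjp)^j$.

*Proof.* For $v=(v_0,u)$, let $e=v_0+\langle\mu,u\rangle$. Then $\langle\bar x,v\rangle=e+\langle x-\mu,u\rangle$ and $A(v)=e^2+u^\top\Sigma u$. The first claim follows from (1) and $e^{2j}+(u^\top\Sigma u)^j\preceq A(v)^j$. The second follows by applying Minkowski's inequality to the $p$ squared coordinates of $S^{-1/2}\bar x$. ∎

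### 3.4 Differential Privacy

An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(Y)\in E]\le e^\varepsilon\Pr[\mathcal M(Y')\in E]+\delta$ for all adjacent $Y,Y'$ and all events $E$. We use the Laplace mechanism, post-processing, basic adaptive composition, and the following two facts [DR14].

**Fact 3.5.** Let $\pi,\pi'$ be densities and $E$ an event.

1. If $\Pr_{\theta\sim\pi}[\ln(\pi(\theta)/\pi'(\theta))>\varepsilon]\le\delta$, then $\pi(E)\le e^\varepsilon\pi'(E)+\delta$.
2. If $e^{-\varepsilon_1}\le\pi/\pi'\le e^{\varepsilon_1}$ everywhere, then the $p$-fold products satisfy this inequality for every $\delta>0$, with $\varepsilon=\varepsilon_1\sqrt{2p\ln(1/\delta)}+p\varepsilon_1(e^{\varepsilon_1}-1)$.

## 4 Differentially Private Robust Moment Estimation

Keep the parameters of Theorem 1.3. Let $\nu\ge1$ be a tail parameter, and let $c$ be a sufficiently large absolute constant. Set
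$$L=8Ck,\qquad\alpha_t=L^{t/2}\eta^{1-t/2k},\qquad R=\nu\sqrt{Lp},$$
$$\Lambda=(4L)^{k/(k-1)},\qquad m=\lfloor n/(8\Lambda)\rfloor,\qquad J=\lceil9\log_2(4Lp)\rceil,\qquad Q=J+T.$$
The assumption on $\eta$ gives $\alpha_1\le\alpha_2\le1/220$. We assume that
$$m\ge\frac c\varepsilon\Big(p^{3/2}\ln(8L)\sqrt{\ln\tfrac1\delta}+\ln\tfrac1\delta\Big),\qquad n\ge\frac{c\,Q\,\nu^Tp^{(T+1)/2}}{\varepsilon\,\eta^{1-T/2k}}\sqrt{\ln(kQ)\ln\tfrac{nQ}\delta}.\tag{2}$$
We have $L\ge16$, $\Lambda\le16L^2$ and $\Lambda\eta=(4\alpha_2)^{k/(k-1)}\le1/55$. Therefore
$$n/m\le16\Lambda\le256L^2\qquad\text{and}\qquad m\ge3\eta n.\tag{3}$$

**Definition 4.1 (Good input).** A dataset $Y$ is *good* for $\mathcal D$ if there is $G\subseteq[n]$ with $|G|\ge(1-3\eta)n$ such that:

- **(G1)** $\|S^{-1/2}\bar y_i\|\le R$ for all $i\in G$.
- **(G2)** $\sum_{i\in G}\langle\bar y_i,v\rangle^{2k}\preceq nL^kA(v)^k$.
- **(G3)** $\big|\frac1n\sum_{i\in G}\langle\bar y_i,v\rangle^t-\mathbb E\langle\bar x,v\rangle^t\big|\le9\alpha_tA(v)^{t/2}$ for all $v$ and $1\le t<2k$.

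Our main technical result is the following.

**Theorem 4.2.** Assume (2). There is an $(\varepsilon,\delta)$-DP algorithm with running time $\mathrm{poly}(n,B,p^k)$ that, on every good input, outputs with probability at least $0.94$ forms $\hat f_1,\dots,\hat f_T$ satisfying
$$|\hat f_t(v)-\mathbb E\langle\bar x,v\rangle^t|\le\beta_tA(v)^{t/2}\qquad\text{for all }v\in\mathbb R^p.\tag{4}$$

The next lemma, proved in Appendix A.1, transfers this to random samples.

**Lemma 4.3.** Let $\mathcal D$ be $2k$-certifiably $C$-subgaussian with $\Pr[\|S^{-1/2}\bar x\|>R]\le\eta$. If
$$n\ge c\big(k(p\nu^2)^k\ln p+p\ln(9k)\,\eta^{-(2-1/k)}\big),$$
then with probability at least $0.99$, every $\eta$-corruption of an i.i.d. sample of size $n$ is good.

Sections 4.1 and 4.2 develop the two building blocks. Section 4.3 gives the algorithm, Section 4.4 proves privacy, and Section 4.5 completes the proofs.

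### 4.1 Releasing a Filtered Sum

Let $\phi$ map data points to vectors in $\mathbb R^N$ of norm at most $\Delta$. For each dataset $Y$, let $W(Y)\subseteq[0,1]^n$ be nonempty, compact and convex. Call the family $W$ *closed under deletion* if, whenever $Y$ and $Y'$ differ only in position $l$ and $w\in W(Y)$, setting $w_l=0$ gives a member of $W(Y')$.

For $\varepsilon_0,\delta_0\in(0,1)$, put $\lambda=\varepsilon_0/4$ and $\sigma=8\Delta\sqrt{2\ln(2n/\delta_0)}/\varepsilon_0$. Define
$$\Phi_Y(\theta)=\min_{w\in W(Y)}\ \lambda\sum_i(1-w_i)+\frac1{2\sigma^2}\Big\|\theta-\sum_iw_i\phi(y_i)\Big\|^2.\tag{5}$$
This function is a Moreau envelope. It is convex and grows quadratically, so $Z_Y=\int e^{-\Phi_Y}$ is finite.

For a minimizer $w=w(\theta)$, let $\xi(\theta)=\theta-\sum_iw_i\phi(y_i)$. This residual equals $\sigma^2\nabla\Phi_Y(\theta)$, so it is continuous and does not depend on the choice of minimizer.

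**Lemma 4.4.** Let $W$ be closed under deletion, and draw $\theta$ with density $\pi_Y=e^{-\Phi_Y}/Z_Y$.

1. $\mathbb E\,e^{\langle\xi,u\rangle}\le e^{\sigma^2\|u\|^2/2}$ for every $u\in\mathbb R^N$.
2. With probability at least $1-\delta_0$, $\ \|\mathbf 1-w(\theta)\|_1\le3\min_{w^\circ\in W(Y)}\|\mathbf 1-w^\circ\|_1$.
3. Releasing $\theta$ is $(\varepsilon_0,\delta_0)$-DP.

*Proof.* **Part 1.** Using $w(\theta)$ as a candidate at the point $\theta-\sigma^2u$ gives
$$\Phi_Y(\theta-\sigma^2u)\le\Phi_Y(\theta)-\langle\xi(\theta),u\rangle+\sigma^2\|u\|^2/2.$$
By translation invariance of Lebesgue measure,
$$Z_Y=\int e^{-\Phi_Y(\theta-\sigma^2u)}\,d\theta\ \ge\ e^{-\sigma^2\|u\|^2/2}\,Z_Y\,\mathbb E\,e^{\langle\xi,u\rangle}.$$

For the other parts, put $s_i=\langle\xi,\phi(y_i)\rangle/\sigma^2$ and $\rho=\Delta/\sigma\le\varepsilon_0/8$. Part 1 gives $\mathbb E\,e^{as_i}\le e^{a^2\rho^2/2}$ for all real $a$. Hence
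$$\mathbb E|s_i|\le\rho,\qquad\Pr[|s_i|>\varepsilon_0/8]\le\delta_0/n.\tag{6}$$

**Part 2.** At the minimizer, the derivative of the objective in (5) with respect to $w_i$ is $-(\lambda+s_i)$. Since $W(Y)$ is convex, first-order optimality gives, for every $w^\circ\in W(Y)$,
$$\sum_i(\lambda+s_i)(1-w_i)\le\sum_i(\lambda+s_i)(1-w_i^\circ).$$
By (6), with probability at least $1-\delta_0$ all the coefficients $\lambda+s_i$ lie in $[\lambda/2,3\lambda/2]$. The claim follows.

**Part 3.** Let $Y'$ differ from $Y$ in position $l$. Setting coordinate $l$ of $w(\theta)$ to zero gives a candidate for $\Phi_{Y'}(\theta)$ with residual $\xi+w_l\phi(y_l)$. Thus
$$\Phi_{Y'}(\theta)-\Phi_Y(\theta)\le\lambda+|s_l|+\rho^2/2.\tag{7}$$
Jensen's inequality, (6) and (7) give
$$Z_{Y'}/Z_Y=\mathbb E_{\pi_Y}e^{\Phi_Y-\Phi_{Y'}}\ge e^{-(\lambda+\rho+\rho^2/2)}.$$
Exchanging $Y$ and $Y'$ in this bound shows $\ln(Z_{Y'}/Z_Y)\le\lambda+\rho+\rho^2/2$. Adding (7),
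$$\ln\frac{\pi_Y(\theta)}{\pi_{Y'}(\theta)}\le2\lambda+\rho+\rho^2+|s_l|.$$
By (6), this is less than $\varepsilon_0$ with probability at least $1-\delta_0$ under $\pi_Y$. Apply Fact 3.5(1). ∎

We apply the lemma to moments as follows.

> **Subroutine $\mathrm{Release}(P,t)$.**
>
> **Given:** a public $p\times p$ matrix $P$ and an order $t\le T$.
>
> 1. Let $z_i=P^\top\bar y_i$ if this vector has norm at most $R$, and $z_i=0$ otherwise.
> 2. Let $W(Y)=\{w\in[0,1]^n:\ \sum_iw_i\langle z_i,v\rangle^{2k}\preceq nL^k\|v\|^{2k}\}$.
> 3. Output $\theta\sim\pi_Y$, with $\phi(y_i)=z_i^{\otimes t}/n$, $\Delta=R^t/n$, $\varepsilon_0=\varepsilon/(2Q)$ and $\delta_0=\delta/(100Q)$.

Each $W(Y)$ is compact and convex, and contains $0$. The family is closed under deletion because each $\langle z_i,v\rangle^{2k}$ is a square. So the subroutine is $(\varepsilon_0,\delta_0)$-DP for every $P$.

**Lemma 4.5.** If $Y$ is good and $P^\top SP\preceq I$, then with probability at least $1-0.02/Q$,
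$$|\langle\theta,v^{\otimes t}\rangle-\mathbb E\langle\bar x,Pv\rangle^t|\le22\alpha_t\|v\|^t\qquad\text{for all }v.$$

*Proof.* By (G1), $z_i=P^\top\bar y_i$ for $i\in G$. By (G2) and $A(Pv)\preceq\|v\|^2$, the indicator of $G$ lies in $W(Y)$. So Lemma 4.4(2) gives $\|\mathbf 1-w\|_1\le9\eta n$, except with probability $\delta_0$.

For a unit vector $v$,
$$\langle\theta,v^{\otimes t}\rangle=\frac1n\sum_{i\in G}\langle z_i,v\rangle^t+\frac1n\sum_{i\notin G}w_i\langle z_i,v\rangle^t-\frac1n\sum_{i\in G}(1-w_i)\langle z_i,v\rangle^t+\langle\xi,v^{\otimes t}\rangle.$$
The first term is within $9\alpha_t$ of the target, by (G3). The second is at most $3\alpha_t$ in absolute value, by Fact 3.3 and $w\in W(Y)$. The third is at most $9\alpha_t$ in absolute value, by Fact 3.3 and (G2).

For the last term, use Lemma 4.4(1), Fact 3.2 and a union bound. Except with probability $0.01/Q$,
$$\max_{\|v\|=1}|\langle\xi,v^{\otimes t}\rangle|\le2\sigma\sqrt{2\ln\big(200Q(9k)^p\big)}.$$
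The ratio $R^t/\alpha_t=\nu^tp^{t/2}\eta^{-(1-t/2k)}$ increases with $t$, so (2) makes this at most $\alpha_t$. ∎

### 4.2 A Stable Norm from a Semidefinite Program

Put
$$\zeta=\big(2^{-6Bp^2}/(5n)\big)^k,\qquad q_i(v)=\langle\bar y_i,v\rangle^{2k}+\zeta\|v\|^{2k}.$$
The small extra term makes the programs below strictly feasible.

**Definition 4.6.** For an integer $0\le j\le4m$, let $\mathcal F_j(Y)$ be the set of SoS-convex forms $F\succeq0$ of degree $2k$ for which there are forms $g_1,\dots,g_n$ of degree $2k$ with
$$g_i\preceq q_i,\qquad g_i\preceq F,\qquad\sum_ig_i\succeq(8m-j)F.$$
Say that $F$ *covers* $w\in[0,1]^n$ if $\sum_iw_iq_i\preceq(4L)^knF$. Let $r_j(Y)$ be the least value of $\|\mathbf 1-w\|_1$ over all $w$ covered by some $F\in\mathcal F_j(Y)$. With $\gamma=\ln(8L)/m$, define
$$\mathrm{score}(Y)=\min\Big\{3m,\ \min_{0\le j\le3m}\max\{j,r_j(Y)\}\Big\},\qquad h_Y(v)=\max_{0\le j\le4m}e^{-\gamma j}\max_{F\in\mathcal F_j(Y)}F(v)^{1/2k}.$$

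One should think of $g_i$ as $\min\{q_i,F\}$. Membership in $\mathcal F_j$ then says that many points support the size of $F$ in every direction. Covering says that $F$ is not too small.

The sets $\mathcal F_j(Y)$ increase with $j$. They contain $\zeta\|v\|^{2k}$, and their members satisfy $4mF\preceq\sum_iq_i$. Each $F^{1/2k}$ is a seminorm, since it is the gauge of the symmetric convex set $\{F\le1\}$. Hence $h_Y$ is a norm.

**Lemma 4.7 (Comparison).** Suppose $F^\circ$ covers some $w$ with $\|\mathbf 1-w\|_1\le3m$. Then every $F\in\mathcal F_{4m}(Y)$ satisfies $F^{1/2k}\le8L\,(F^\circ)^{1/2k}$ pointwise.

*Proof.* At every $v$,
$$(4L)^knF^\circ\ge\sum_iw_iq_i\ge\sum_iw_ig_i=\sum_ig_i-\sum_i(1-w_i)g_i\ge4mF-3mF.$$
By (3), $(4L)^kn/m\le(4L)^k(16L)^2\le(8L)^{2k}$. ∎

**Lemma 4.8 (Stability).** For adjacent $Y,Y'$, we have $|\mathrm{score}(Y)-\mathrm{score}(Y')|\le1$. If $\mathrm{score}(Y)<3m$, then also $h_Y\le e^\gamma h_{Y'}$.

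*Proof.* Let the datasets differ in position $l$, and let $F\in\mathcal F_j(Y)$ with $j<4m$. Replace $g_l$ by $0$. Since $g_l\preceq F$, this shows
$$\mathcal F_j(Y)\subseteq\mathcal F_{j+1}(Y').\tag{8}$$
Replacing $w_l$ by $0$ as well gives $r_{j+1}(Y')\le r_j(Y)+1$. A score below $3m$ is attained at some $j<3m$, so in that case $\mathrm{score}(Y')\le\mathrm{score}(Y)+1$. This inequality is trivial if $\mathrm{score}(Y)=3m$. Symmetry gives the first claim.

If $\mathrm{score}(Y)<3m$, some $F^\circ\in\mathcal F_{3m}(Y)$ satisfies the hypothesis of Lemma 4.7. Since $e^{\gamma m}=8L$, the term $j=4m$ in the definition of $h_Y(v)$ is at most the term $j=3m$. So the maximum is attained at some $j<4m$, and (8) gives the second claim. ∎

**Lemma 4.9 (Good inputs).** If $Y$ is good, then $\mathrm{score}(Y)\le m$ and $\frac12\sqrt A\le h_Y\le2L^2\sqrt A$.

*Proof.* Put $a_i=\langle\bar y_i,v\rangle^2$, $b=A/4$ and $F^*=\Lambda b^k$. By (G3) with $t=2$,
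$$3nb\preceq\sum_{i\in G}a_i\preceq5nb.\tag{9}$$

*The form $F^*$ lies in $\mathcal F_0(Y)$.* Let $g(x)=x-1-(x/4L)^k$. On $[0,\infty)$ we have $g(x)\le x^k$. We also have $g(x)\le\Lambda$, because $(x/4L)^k\ge x$ for $x\ge\Lambda$. Set $g_i=b^kg(a_i/b)$ for $i\in G$, and $g_i=0$ otherwise. Fact 3.1 gives $g_i\preceq q_i$ and $g_i\preceq F^*$. By (9) and (G2),
$$\sum_ig_i=b^{k-1}\sum_{i\in G}a_i-|G|\,b^k-(4L)^{-k}\sum_{i\in G}a_i^k\ \succeq\ (3-1-1)\,nb^k\ \succeq\ 8mF^*.$$

*The form $F^*$ covers the indicator of $G$.* By (9), some $p$ of the vectors $\bar y_i$ with $i\in G$ form a nonsingular matrix. Its determinant is at least $2^{-Bp^2}$ in absolute value, and its norm is at most $p2^B$. So its least singular value is at least $2^{-3Bp^2}$. The upper bound in (9) now gives $\zeta\|v\|^{2k}\preceq b^k$. By (G2),
$$\sum_{i\in G}q_i\preceq n\big((4L)^k+1\big)b^k\preceq(4L)^knF^*.$$

It follows that $\mathrm{score}(Y)\le3\eta n\le m$. By Lemma 4.7, $(F^*)^{1/2k}\le h_Y\le8L(F^*)^{1/2k}$. Finally, $(F^*)^{1/2k}=\frac12\Lambda^{1/2k}\sqrt A$ and $1\le\Lambda^{1/2k}\le2\sqrt L\le L/2$. ∎

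### 4.3 The Algorithm

> **Algorithm 4.10 (Private robust moment estimation).**
>
> **Given:** a dataset $Y$ and the parameters above.
>
> **Output:** "reject" or forms $\hat f_1,\dots,\hat f_T$.
>
> 1. **Test.** Reject if $\mathrm{score}(Y)+\mathrm{Lap}(4/\varepsilon)>2m$.
> 2. **Coarse preconditioning.** For $j=1,\dots,p$, independently draw $u_j$ uniformly from $K_Y=\{h_Y\le1\}$ and $U_j$ uniformly from $(0,1]$. Let $P_0$ have columns $u_j/(200p^2U_j)$.
> 3. **Refinement.** For $j=0,\dots,J-1$, let $H_j$ be $I/8$ plus the symmetric part of $\mathrm{Release}(P_j,2)$. Reject unless $H_j\succeq I/50$. Set $P_{j+1}=P_jH_j^{-1/2}$.
> 4. **Moments.** For $t=1,\dots,T$, let $\theta_t=\mathrm{Release}(P_J,t)$ and output $\hat f_t(v)=\langle\theta_t,(P_J^{-1}v)^{\otimes t}\rangle$.

### 4.4 Privacy Analysis

**Lemma 4.11.** Algorithm 4.10 is $(\varepsilon,\delta/2)$-DP.

*Proof.* Steps 3 and 4 access the data only through $Q$ calls to $\mathrm{Release}$. So they are $(\varepsilon/2,\delta/100)$-DP for every $P_0$. It suffices to show that Steps 1 and 2 together are $(\varepsilon/2,\delta/4)$-DP. Fix adjacent $Y,Y'$.

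Suppose one of the two scores equals $3m$. Then both are at least $3m-1$. Each input passes the test with probability at most $e^{-\varepsilon(m-1)/4}\le\delta/4$, so the output distributions are within total variation distance $\delta/4$.

Otherwise, Lemma 4.8 gives $e^{-\gamma}h_{Y'}\le h_Y\le e^\gamma h_{Y'}$. The vector $u_j/U_j$ has density
$$\int_0^1\frac{s^p\,\mathbf 1\{s\,h_Y(v)\le1\}}{\mathrm{vol}(K_Y)}\,ds=\frac{\max\{1,h_Y(v)\}^{-(p+1)}}{(p+1)\,\mathrm{vol}(K_Y)}.$$
The volumes of $K_Y$ and $K_{Y'}$ differ by a factor of at most $e^{p\gamma}$. So the two densities differ by a factor of at most $e^{(2p+1)\gamma}$ everywhere. By Fact 3.5(2) and (2), the $p$ draws satisfy the $(\varepsilon/4,\delta/4)$ privacy inequality for this pair. The test is $\varepsilon/4$-DP by Lemma 4.8, and composition finishes the proof. ∎

### 4.5 Proofs of Theorems 4.2 and 1.3

*Proof of Theorem 4.2.* Privacy and running time follow from Lemma 4.11 and Appendix A.2. Let $Y$ be good, and write $S_j=P_j^\top SP_j$.

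*Step 1.* By Lemma 4.9, the test rejects with probability at most $e^{-\varepsilon m/4}\le0.01$.

*Step 2.* By Lemma 4.9, the body $K=S^{1/2}K_Y$ lies between the centered balls of radii $1/(2L^2)$ and $2$. Let $V$ have columns $S^{1/2}u_j/U_j$. With probability at least $0.99$, all $U_j\ge1/(100p)$, and then $\|V\|\le200p^{3/2}$.

Fix a unit vector $e$, and let $\omega$ be the $(p-1)$-dimensional volume of $K\cap e^\perp$. The body $K$ contains a double cone over this section, so $\mathrm{vol}(K)\ge\omega/(L^2p)$. By Brunn's theorem no parallel section is larger, so
$$\Pr\big[|\langle S^{1/2}u_j,e\rangle|\le s\big]\le2L^2ps.$$
Apply this with $e$ normal to the other columns of $V$ and $s=1/(200L^2p^2)$. With probability at least $0.99$, every column is at distance at least $s$ from the span of the others. Then every row of $V^{-1}$ has norm at most $1/s$, so $\|V^{-1}\|\le200L^2p^{5/2}$.

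Since $S^{1/2}P_0=V/(200p^2)$ and $L\ge16$, we obtain
$$I/\kappa_0\preceq S_0\preceq I,\qquad\kappa_0=(4Lp)^9.$$

*Step 3.* Suppose $I/\kappa_j\preceq S_j\preceq I$. As $22\alpha_2\le1/10$, the conclusion of Lemma 4.5 gives
$$S_j+I/40\preceq H_j\preceq S_j+I/4\preceq(1+\kappa_j/4)S_j.$$
So the algorithm does not reject, and $I/\kappa_{j+1}\preceq S_{j+1}\preceq I$ with $\kappa_{j+1}=1+\kappa_j/4$. Hence $\kappa_J\le4/3+4^{-J}\kappa_0\le2$.

*Step 4.* Now $\|P_J^{-1}v\|^2\le2A(v)$. Lemma 4.5 gives (4), since $22\cdot2^{t/2}\alpha_t=\beta_t$.

The failure probability is at most $0.01$ for Step 1, $0.02$ for Step 2, $0.02$ for the $Q$ releases, and $0.01$ for the numerical implementation. ∎

*Proof of Theorem 1.3.* Take $\nu^2=\lceil\ln(1/\eta)\rceil$ in case (a), and $\nu=\eta^{-1/2k}$ in case (b). Lemma 3.4 and Markov's inequality, with $j=\nu^2$ and $j=k$ respectively, give $\Pr[\|S^{-1/2}\bar x\|>R]\le\eta$. The stated sample sizes then satisfy (2) and the hypothesis of Lemma 4.3. So (4) holds with probability at least $9/10$. It remains to read off the estimates, which is post-processing.

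*Moments.* Let $\hat M^{(t)}$ be the symmetric tensor of the form $u\mapsto\hat f_t(0,u)$. Its guarantee is (4) at $v=(0,u)$.

*Mean.* Write $\hat f_1(v_0,u)=c_0v_0+\langle c_1,u\rangle$ and set $\hat\mu=c_1/c_0$, rejecting if $c_0=0$. Note that $\beta_1\le\beta_2\le1/5$. Applying (4) at $(1,0)$ and at $(-\langle\mu,u\rangle,u)$ gives
$$|c_0-1|\le\beta_1,\qquad|\langle c_1-c_0\mu,u\rangle|\le\beta_1\sqrt{u^\top\Sigma u}.$$
The bound for $\hat\mu$ follows.

*Covariance.* Define $u^\top\hat\Sigma u=\hat f_2(v)$ with $v=(-\langle\hat\mu,u\rangle,u)$. Then $A(v)=u^\top\Sigma u+\langle\hat\mu-\mu,u\rangle^2$, so (4) gives
$$(1-\beta_2)\Sigma\preceq\hat\Sigma\preceq(1+\beta_2)(1+4\beta_1^2)\Sigma\preceq(1+2\beta_2)\Sigma.\qquad∎$$

**Remark.** The same sample bounds hold for real-valued data with exact computation. Take $\zeta=0$, and reject in Step 2 if $h_Y$ is only a seminorm. By Lemma 4.8, this decision is the same for adjacent inputs whose scores are below $3m$.

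## 5 Lower Bounds

In this section $C=100$, and $c>0$ denotes small constants that may depend on the fixed parameters. We check that hard instances belong to the class with the following lemma.

**Lemma 5.1.** If $\mathbb E\langle x,u\rangle^{2j}\preceq(Kj)^j\|u\|^{2j}$ and $\Sigma\succeq I/2$, then the distribution is $2j$-certifiably $8K$-subgaussian.

*Proof.* Jensen's inequality gives $\|\mu\|^2\le Kj$, so $\langle\mu,u\rangle^{2j}\preceq(Kj)^j\|u\|^{2j}$. Apply (1) and $\|u\|^2\preceq2u^\top\Sigma u$. ∎

The standard Gaussian satisfies the moment hypothesis with $K=1$. So does the uniform distribution on $\{\pm1\}^d$, by comparing coefficients. Any distribution that dominates half of either measure has $\Sigma\succeq I/2$.

### 5.1 The Privacy Term

**Theorem 5.2.** Fix $t\ge1$. Let $d\ge t$, $\varepsilon\le1$, $0<\alpha\le c\,d^{-(t-1)/2}$ and $\delta\le\varepsilon\alpha/\sqrt d$. Suppose an $(\varepsilon,\delta)$-DP algorithm, given $n$ uncorrupted samples from any certifiably $C$-subgaussian distribution, outputs with probability $9/10$ a symmetric tensor $\hat M$ such that
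$$|\langle\hat M-M^{(t)},u^{\otimes t}\rangle|\le\alpha\,(\mathbb E\langle x,u\rangle^2)^{t/2}\qquad\text{for all }u.$$
Then $n\ge c\,d^{(t+1)/2}/(\varepsilon\alpha\log(1/\alpha))$.

*Proof.* We use a score attack [CWZ23]. Take $t$ disjoint blocks of $b=\lfloor d/t\rfloor$ coordinates, and put $N=b^t$. For $x\in\{\pm1\}^d$, let $\chi(x)\in\{\pm1\}^N$ be the tensor product of its blocks. For $\theta\in\mathbb R^N$, let
$$\pi_\theta(x)=1+\tfrac12\sin\langle\theta,\chi(x)\rangle.$$
The sine term is odd in the first block, so $\pi_\theta$ is a density with respect to the uniform measure. It lies in $[1/2,3/2]$, so Lemma 5.1 applies at every order. By Bessel's inequality, $M_\theta=\mathbb E_\theta\chi$ has Euclidean norm at most $1/2$.

*Reduction to mean squared error.* The tensor $M_\theta$ is a block of $M^{(t)}$ with $b^{t-1}$ fibers. By Banach's theorem, a successful run estimates each fiber to Euclidean error $(3/2)^{t/2}\alpha$. So it estimates $M_\theta$ to error $a_0=(3/2)^{t/2}b^{(t-1)/2}\alpha$.

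Run the algorithm on $O(\log(1/\alpha))$ disjoint batches. Choose an estimate within $2a_0$ of more than half of the estimates, or $0$ if there is none, and project it to the unit ball. The result $\widetilde M$ is $(\varepsilon,\delta)$-DP and uses $n'=O(n\log(1/\alpha))$ samples. Its error is at most $3a_0$ except with probability $\alpha^2$. Thus
$$\mathbb E_\theta\|\widetilde M-M_\theta\|_2^2\le a^2,\qquad a=4a_0\le1/10.$$

*Accuracy forces correlation.* The score $s_\theta=\nabla_\theta\ln\pi_\theta$ satisfies $\mathbb E_\theta s_\theta=0$, $\mathbb E_\theta s_\theta s_\theta^\top\preceq I$ and $\|s_\theta\|\le\sqrt N$. Put $Z_i=\langle\widetilde M-M_\theta,s_\theta(x_i)\rangle$. Differentiating the likelihood gives $\sum_i\mathbb E_\theta Z_i=\mathrm{div}_\theta\,\mathbb E_\theta\widetilde M$.

Draw $\theta\sim\mathcal N(0,I/N)$. For each $x$, the variable $g=\langle\theta,\chi(x)\rangle$ is standard normal. So $\mathbb E\langle\theta,M_\theta\rangle=\frac12\mathbb E[g\sin g]=\frac12e^{-1/2}>0.3$. Gaussian integration by parts and Cauchy–Schwarz give
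$$\sum_i\mathbb EZ_i=N\,\mathbb E\langle\theta,\widetilde M\rangle\ge N(0.3-a)\ge N/5.$$

*Privacy limits correlation.* Define $Z_i'$ like $Z_i$, but give the estimator an independent copy in place of $x_i$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le a$. Both variables are bounded by $2\sqrt N$. Integrating the privacy inequality over the tails of their positive and negative parts gives
$$\mathbb EZ_i\le2\varepsilon a+4\delta\sqrt N\le3\varepsilon a.$$
Therefore $n'\ge N/(15\varepsilon a)$, which proves the claim. ∎

For covariance estimation, the restriction on $\alpha$ is unnecessary. Narayanan [Nar23, Theorem 4.1] shows that for $\alpha\le c$, $\varepsilon\le1$ and $\delta\le\varepsilon^2/d^2$, relative spectral error $\alpha$ for Gaussians with probability $2/3$ requires $\widetilde\Omega(d^{3/2}/(\varepsilon\alpha))$ samples. This matches case (a). His padding argument for heavy-tailed means extends the bound to case (b).

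**Proposition 5.3.** Let $\varepsilon\le1$ and $\delta\le\varepsilon^2/d^2$, and let $\eta$ be sufficiently small. Privately estimating the covariance of every $2k$-certifiably $C$-subgaussian distribution to relative spectral error $O(\eta^{1-1/k})$, with probability $9/10$, requires $\widetilde\Omega(d^{3/2}/(\varepsilon\eta))$ samples.

*Proof.* By [Nar23, Section 4.1], $\widetilde\Omega(d^{3/2}/\varepsilon)$ samples from $\mathcal N(0,\Sigma_0)$ are needed even if we only ask for spectral error $c$ when $\Sigma_0\preceq10I$. Let $q=K\eta\le1/2$ for a large constant $K$. By Lemma 5.1, the mixture
$$(1-q)\,\mathcal N(0,I)+q\,\mathcal N(0,q^{-1/k}\Sigma_0)$$
belongs to the class. Its covariance is $(1-q)I+q^{1-1/k}\Sigma_0$, so the assumed estimator recovers $\Sigma_0$ to error $O(K^{-(1-1/k)})\le c$. With probability at least $9/10$, we can simulate its $n$ samples from $10qn$ samples of $\mathcal N(0,\Sigma_0)$, using each at most once. The simulation preserves privacy. ∎

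### 5.2 The Non-Private Term

Statistical-query lower bounds of the form $d^{\Omega(k)}$ are known [DKKPP22]. The hidden-direction construction of [DKS17] and the standard low-degree calculation (see [MW21]) give the exponent and the dependence on $\eta$ that appear in Theorem 1.3.

**Theorem 5.4.** Fix $k\ge2$ and $\Gamma\ge1$. There is $\eta_1>0$ such that for every $\eta\le\eta_1/2$ there are a centered distribution $\mathcal Q$ and mixtures $\mathcal P_v=(1-\eta)\mathcal D_v+\eta\mathcal B_v$, indexed by unit vectors $v$, with the following properties.

1. $\mathcal Q$ and $\mathcal D_v$ are $2k$-certifiably $C$-subgaussian with covariance at most $8I$. If $\eta=\eta_1/2$, they are certifiably $C$-subgaussian.
2. The mean of $\mathcal D_v$ has norm at least $\Gamma\eta^{1-1/2k}$.
3. If $1\le D\le d/4$ and $n\le c\,(d/D)^k/\eta$, then every polynomial $f$ of degree at most $D$ in $n$ samples satisfies, for uniformly random $v$,
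$$|\mathbb E_v\mathbb E_{\mathcal P_v^n}f-\mathbb E_{\mathcal Q^n}f|\le\tfrac1{10}\sqrt{\mathrm{Var}_{\mathcal Q^n}f}.$$

For large $\Gamma$, a mean estimator with the accuracy of Theorem 1.3 at outlier rate $O(\eta)$ distinguishes $\mathcal P_v$ from $\mathcal Q$. The theorem is therefore evidence of computational hardness. It is not a lower bound against all efficient algorithms.

*Proof.* Let $\varphi$ be the standard normal density, with moments $m_j$, and put $\tau=\Gamma\eta_1^{-1/2k}$. Let $r$ be the polynomial of degree less than $2k$ with
$$\int_{-1}^1r(x)x^j\,dx=\frac{\eta_1}{1-\eta_1}\big(m_j-(-\tau)^j\big)\qquad(0\le j<2k).$$
The right sides tend to $0$ with $\eta_1$, so we can fix $\eta_1\le1/2$ with $|r|\le\varphi$ on $[-1,1]$. Then $\psi=\varphi+r\mathbf 1_{[-1,1]}$ is a density bounded by $2\varphi$. Let $\mathcal A$ draw from $\psi$ with probability $1-\eta_1$ and equal $-\tau$ otherwise. Its moments of order less than $2k$ are those of $\varphi$.

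Put $q=\eta/\eta_1\le1/2$. A sample from $\mathcal P_v$ is standard Gaussian with probability $1-q$. Otherwise it is $q^{-1/2k}$ times a vector that has law $\mathcal A$ along $v$ and is independently standard Gaussian on $v^\perp$. Define $\mathcal Q$ in the same way, with $\varphi$ in place of $\mathcal A$. Let $\mathcal D_v$ be $\mathcal P_v$ conditioned on not using the atom.

We have $\frac12\mathcal N(0,I)\le\mathcal D_v\le4\mathcal Q$ as measures. Also $\mathbb E_{\mathcal Q}\langle x,u\rangle^{2j}\preceq(1+q^{1-j/k})j^j\|u\|^{2j}$ for every $j$. Lemma 5.1 now gives Part 1. The mean of $\mathcal D_v$ is $\eta q^{-1/2k}\tau v/(1-\eta)$, which gives Part 2.

For Part 3, let $c_j$ be the expectation under $\mathcal A$ of the $j$-th orthonormal Hermite polynomial $\mathsf h_j$. Then $c_j=0$ for $1\le j<2k$. The bound $\psi\le2\varphi$ and Cramér's inequality $|\mathsf h_j(x)|\le2e^{x^2/4}$ give $|c_j|\le K:=2e^{\tau^2/4}$.

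Condition on the set $\mathcal I$ of samples drawn from the second component, which has the same law under both hypotheses. After rescaling these samples, the null is standard Gaussian. On polynomials of degree at most $D$, the difference of expectations is the Gaussian inner product with
$$\mathbb E_v\sum_{a\in\mathbb N^{\mathcal I},\ 1\le|a|\le D}\ \prod_{i\in\mathcal I}c_{a_i}\mathsf h_{a_i}(\langle v,x_i\rangle).$$
For independent uniform $v,v'$ and $j\le D$, we have $0\le\mathbb E\langle v,v'\rangle^j\le(D/d)^{j/2}$. So the squared norm of this polynomial is
$$\sum_{1\le|a|\le D}\mathbb E\langle v,v'\rangle^{|a|}\prod_ic_{a_i}^2\le\big(1+2K^2(D/d)^k\big)^{|\mathcal I|}-1.$$
The expectation of the right side over $\mathcal I$ is $(1+2qK^2(D/d)^k)^n-1\le1/100$. Apply Cauchy–Schwarz to $f-\mathbb E_{\mathcal Q^n}f$. ∎

## A Deferred Proofs

### A.1 Proof of Lemma 4.3

The conditions are invariant under invertible linear maps of $\mathbb R^p$, so assume $S=I$. Let $x_1,\dots,x_n$ be the clean sample, and let $H=\{i:\|\bar x_i\|\le R\}$. By Chernoff's bound, $|H|\ge(1-2\eta)n$ except with probability $e^{-\eta n/3}$. Let $G$ be the set of uncorrupted indices in $H$. It has the required size and satisfies (G1).

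**Proof of (G2).** Put
$$\psi_i=\bar x_i^{\otimes k}\,\mathbf 1\{i\in H\},\qquad\Psi=\mathbb E\psi_1\psi_1^\top+\tfrac14L^kI.$$
The matrices $\Psi^{-1/2}\psi_i\psi_i^\top\Psi^{-1/2}$ are independent and positive semidefinite. They have expectation at most $I$ and norm at most $b=4(p\nu^2)^k$. The matrix Chernoff bound [Tro12] gives $\sum_i\psi_i\psi_i^\top\preceq2n\Psi$, except with probability $p^k(e/4)^{n/b}$.

Evaluating a positive semidefinite quadratic form at $v^{\otimes k}$ gives a sum of squares. So Lemma 3.4 yields
$$\frac1n\sum_{i\in H}\langle\bar x_i,v\rangle^{2k}\preceq2\big((L/2)^k+L^k/4\big)\|v\|^{2k}\preceq L^k\|v\|^{2k}.\tag{10}$$
This implies (G2).

**Proof of (G3).** Fix $t<2k$ and $v\in\mathcal E$. Put $\tau=\sqrt L\,\eta^{-1/2k}$ and
$$f(x)=\langle\bar x,v\rangle^t\,\mathbf 1\{\|\bar x\|\le R,\ |\langle\bar x,v\rangle|\le\tau\}.$$
Since $\tau^{t-2k}L^k=\alpha_t$, inequality (10) gives
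$$\Big|\frac1n\sum_{i\in H}\langle\bar x_i,v\rangle^t-\frac1n\sum_{i=1}^nf(x_i)\Big|\le\alpha_t.$$
Similarly, $|\mathbb E\langle\bar x,v\rangle^t-\mathbb Ef|\le2\alpha_t$. The extra $\alpha_t$ comes from Hölder's inequality on the event $\|\bar x\|>R$.

We also have $|f|\le\tau^t=\alpha_t/\eta$ and $\mathbb Ef^2\le\tau^{2t-2}\le\alpha_t^2\eta^{-(2-1/k)}$. By Bernstein's inequality, $|\frac1n\sum_if(x_i)-\mathbb Ef|\le\alpha_t$, except with probability $2\exp(-n\eta^{2-1/k}/4)$.

Take a union bound over $t$ and $\mathcal E$. Fact 3.2 then gives
$$\Big|\frac1n\sum_{i\in H}\langle\bar x_i,v\rangle^t-\mathbb E\langle\bar x,v\rangle^t\Big|\le8\alpha_t\qquad\text{for all unit }v.$$
By (10) and Fact 3.3, deleting at most $\eta n$ indices from $H$ changes the left side by at most $\alpha_t$. This proves (G3). For large $c$, the failure probabilities sum to at most $0.01$. ∎

### A.2 Running Time and Numerical Accuracy

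Here "poly" means a polynomial in $n$, $B$ and $p^k$.

**Optimization.** Write each SoS constraint with a Gram matrix. Then $r_j(Y)$, $\max_{F\in\mathcal F_j(Y)}F(v)$ and $\Phi_Y(\theta)$ are optima of linear or convex quadratic objectives over semidefinite constraints of polynomial size.

The form $\|v\|^{2k}$ and its Hessian form have Gram matrices at least $I$ in their monomial bases. So the choice
$$F=\tfrac\zeta2\|v\|^{2k},\qquad g_i=\tfrac\zeta4\|v\|^{2k},\qquad w_i=2^{-\mathrm{poly}}$$
is strictly feasible with margin $2^{-\mathrm{poly}}$, on every input.

The feasible regions have radius $2^{\mathrm{poly}}$. Indeed, $0\preceq4mF\preceq\sum_lq_l$ and $-\sum_lq_l\preceq g_i\preceq q_i$ bound the forms. Integrating against the standard Gaussian, whose monomial moment matrix is a positive definite integer matrix, then bounds their Gram matrices. The ellipsoid method [GLS88] therefore evaluates $\mathrm{score}$, $h_Y$ and $\Phi_Y$ to error $2^{-b}$ in time polynomial in $n,B,p^k,b$.

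**Sampling.** We use the following standard form of log-concave sampling [LV06]; see [HKM22, HKMN23] for finite-precision treatments. Let $\pi$ be a distribution on $\mathbb R^N$ of one of two kinds:

- uniform on a convex body lying between the centered balls of radii $2^{-b}$ and $2^b$; or
- proportional to $e^{-\Phi}$, with $\Phi$ convex and $2^{-b}\|\theta\|^2-2^b\le\Phi(\theta)\le2^b(1+\|\theta\|^2)$.

Given evaluations of the gauge or of $\Phi$ to any requested precision, one can produce in time $\mathrm{poly}(N,b,\log(1/\beta))$ a point that can be coupled to lie within distance $\beta$ of a draw from $\pi$, except with probability $\beta$.

Both of our distributions qualify with $b=\mathrm{poly}$. For $K_Y$, this follows from the bounds after Definition 4.6. For $\pi_Y$, it follows from
$$\frac{(\|\theta\|-n\Delta)_+^2}{2\sigma^2}\le\Phi_Y(\theta)\le\lambda n+\frac{\|\theta\|^2}{2\sigma^2}.$$

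**Rounding.** Modify the exact algorithm as follows. Round $P_0$ and each output of $\mathrm{Release}$ to a public grid of mesh $2^{-\mathrm{poly}}$, and compute $H_j^{-1/2}$ to that precision. Reject if an entry exceeds $2^{\mathrm{poly}}$ or some $P_j$ is singular. These changes are post-processing, so Lemma 4.11 still holds.

On good inputs, the eigenvalues of $S$ lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$ by the proof of Lemma 4.9. The bounds in Section 4.5 have constant slack, which absorbs the rounding errors.

The sampled densities are bounded by $2^{\mathrm{poly}}$, so the probability of landing very near a cell boundary is negligible. With polynomially many further bits of precision, the implementation is within total variation distance $\delta/100$ of the rounded exact algorithm on every input. Since $\delta/2+(1+e^\varepsilon)\delta/100\le\delta$, it is $(\varepsilon,\delta)$-DP, and its failure probability increases by at most $0.01$. ∎
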